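# Sharp Sampling Thresholds for Bootstrap Confidence Bands in Function-on-Scalar Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional quantile regression can be fitted one sampling location at a time, with a simultaneous band calibrated by the weighted bootstrap. Liu, Li and Morris justified this procedure for $n$ curves observed at $T$ locations, when $\log T\log n=o(n^{1/3})$ and the residual process crosses zero at a bounded rate. We determine how far these two conditions can be relaxed. We keep their other assumptions and use an equally spaced grid with $T\ge n$, bounded weights, and a sandwich bandwidth $n^{-1/4}\ll h\ll1$. The expected number of sign changes on the grid may be as large as $e^K$, where $1\le K\le L=\log T$. Uniformly over this class, the Bahadur representation holds if $KL^2=o(n)$, and the band has asymptotically exact coverage if $K^3L^2=o(n)$. With weights that match the third moment, its asymptotic coverage is at least nominal if $K^2L^2=o(n)$. Median regression examples, which vary with $n$, show that none of the three conditions can be weakened. When crossings are unrestricted, exactness therefore ends at $\log T\asymp n^{1/5}$, while validity with these weights ends at $\log T\asymp n^{1/4}$. Between the two, the Gaussian approximation to the maximal error can fail completely.

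*Keywords:* Bahadur representation; Functional data analysis; Quantile regression; Simultaneous confidence band; Weighted bootstrap.

## 1 Introduction

Function-on-scalar quantile regression describes how covariates move a given quantile of a random curve. The model is
$$Y_i(t)=X_i'\beta(t)+\eta_i(t),\qquad t\in[0,1],\quad i=1,\dots,n,$$
where $X_i\in\mathbb R^d$ and the conditional $\tau$th quantile of $\eta_i(t)$ is zero. The curves are recorded at $T$ common locations. In applications such as mass spectrometry, $T$ is much larger than $n$.

Liu, Li and Morris (2020), hereafter LLM, fit a quantile regression at each location, interpolate, and calibrate a band with the weighted bootstrap of Belloni et al. (2019). They prove a uniform Bahadur representation when $\log T\log n=o(n^{1/3})$. For the band they add a zero-crossing assumption, which yields a Gaussian process limit. In their simulations the band is conservative at the smaller sample size, and it behaves similarly when measurement errors violate that assumption. This raises the question of how dense the grid and how frequent the crossings can be before the band fails, and in which direction it fails.

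The corresponding Gaussian approximation problem for sample means has been settled. Deng and Zhang (2020) and Chernozhukov et al. (2022) improved the bounds of Chernozhukov et al. (2013) to allow $\log T=o(n^{1/5})$. For bounded data with arbitrary correlations, Chernozhukov et al. (2026) reached the sharp range $\log T=o(n^{1/3})$; see also Lopes and Masini (2026). Applications to quantile regression usually make the Bahadur remainder negligible and obtain sufficient conditions only, as in Zhao et al. (2014). The remainder itself is well understood for one quantile (Kiefer, 1967) and for fractional Brownian curves (Kevei and Mason, 2016). The $n^{-1/4}$ error of the bootstrap for one quantile is also classical (Falk and Reiss, 1989).

Here we follow the band into the range where the remainder is no longer negligible. Let $L=\log T$, and let $e^K$ bound the expected number of sign changes of $\eta$ on the grid. Under the assumptions of Sections 2 and 4, each condition below is sufficient. Each is also necessary for the property to hold uniformly, already in median regression on an intercept.

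| Asymptotic property | Condition | Unrestricted crossings | Bounded $K$ |
|---|---|---|---|
| Bahadur remainder is $o_p(n^{-1/2})$ | $KL^2=o(n)$ | $L=o(n^{1/3})$ | $L=o(n^{1/2})$ |
| Coverage is at least nominal, for third-moment-matching weights | $K^2L^2=o(n)$ | $L=o(n^{1/4})$ | $L=o(n^{1/2})$ |
| Coverage is exact | $K^3L^2=o(n)$ | $L=o(n^{1/5})$ | $L=o(n^{1/2})$ |
| Gaussian approximation of the maximal error holds | $K^3L^2=o(n)$ | $L=o(n^{1/5})$ | $L=o(n^{1/2})$ |

The main contributions are the lower bounds and the second row. The exponent $1/5$, which could be improved for means, cannot be improved for quantiles. The bootstrap nevertheless remains valid beyond it, and we locate the point at which it begins to undercover.

Sections 2, 3 and 4 treat the Bahadur representation, the Gaussian approximation and the band. Section 5 discusses limitations. The supplement contains the examples and all proofs.

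**Model and Notation.** We fix $d$, $\tau$, $\alpha\in(0,1)$ and a unit vector $a$, and put $\mu=a'\beta$. The grid is $t_l=(l-1)/(T-1)$, $1\le l\le T$, with $T\ge n$. The observations $O_i=(X_i,Y_i)$ are i.i.d. with law $P$, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Let $\hat\beta(t_l)$ minimize $\sum_i\rho_\tau(Y_i(t_l)-X_i'\beta)$, where $\rho_\tau$ is the check function, and let $\hat\mu$ linearly interpolate $a'\hat\beta(t_l)$. With $J(t)=E[XX'f_{Y(t)|X}(X'\beta(t)|X)]$, define
$$\hat u_l=\sqrt n\{\hat\beta(t_l)-\beta(t_l)\},\qquad V_l=-\frac{J(t_l)^{-1}}{\sqrt n}\sum_{i=1}^nX_i\big(1\{\eta_i(t_l)\le0\}-\tau\big).$$
The constants $c,C$ do not depend on $n$, and $\Phi$ is the standard normal distribution function. "With high probability" means with probability tending to one.

## 2 Uniform Bahadur Representation

The first five assumptions are those of LLM, with all bounds fixed independently of $n$.

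- **(A1)** $\|X\|$ is bounded, and the eigenvalues of $E[XX']$ are bounded away from zero.
- **(A2)** $f_{Y(t)|X}(y|x)$ and its derivative in $y$ exist and are uniformly bounded.
- **(A3)** $f_{Y(t)|X}(x'\beta(t)|x)$ is uniformly bounded away from zero.
- **(A4)** $\beta$ has a bounded derivative.
- **(A5)** $f_{Y(t)|X}(y|x)$ has a uniformly bounded derivative in $t$.
- **(A6′)** $\sum_{l<T}P\big(1\{\eta(t_l)\le0\}\ne1\{\eta(t_{l+1})\le0\}\big)\le e^K$.

Here $K=K_n\in[1,L]$. We write $\mathcal P_n(K)$ for the class of laws satisfying these assumptions.

*Remark 1.* Assumption (A6) of LLM requires continuous paths and bounds the probability of a sign change in $[t,s]$ by $c_0|t-s|$. It implies (A6′) with bounded $K$. At the other extreme, (A6′) always holds with $K=L$.

For the lower bounds, fix a smooth, compactly supported, symmetric density $f_0$ equal to $1/2$ on $[-1/2,1/2]$. A *reference law* has $d=1$, $X=1$, $\tau=1/2$, and marginal density $f_0$ at every $t$. Reference laws differ only in their dependence across $t$. In part (ii) of each theorem, the bounds in (A1)–(A5) are taken to admit these laws.

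**Theorem 1 (Uniform Bahadur Representation).**

(i) *If $KL^2=O(n)$, then under any sequence $P_n\in\mathcal P_n(K)$,*
$$\max_l\|\hat u_l-V_l\|=O_p\{(KL^2/n)^{1/4}\}.$$

(ii) *If $KL^2\ne o(n)$, there are reference laws $P_n\in\mathcal P_n(K)$ under which this maximum is not $o_p(1)$.*

*Remark 2.* The case $K=L$ shows that, in our setting, the factor $\log n$ in Theorem 1 of LLM can be dropped but the exponent $1/3$ cannot be raised.

## 3 Gaussian Approximation to the Maximum of the M-estimators

Let $\sigma^2(t)=\tau(1-\tau)a'J(t)^{-1}E[XX']J(t)^{-1}a$. Let $G$ be a centered Gaussian vector with the covariance matrix of $(a'V_l/\sigma(t_l))_{l\le T}$, and define
$$\Delta_n=\sup_x\Big|P\Big(\max_l\frac{|a'\hat u_l|}{\sigma(t_l)}\le x\Big)-P(\|G\|_\infty\le x)\Big|.$$

**Theorem 2 (Gaussian Approximation).**

(i) *If $K^3L^2=o(n)$, then $\Delta_n\to0$ uniformly over $\mathcal P_n(K)$.*

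(ii) *If $K^3L^2\ne o(n)$, there are reference laws in $\mathcal P_n(K)$ for which $\Delta_n\not\to0$. If $K\to\infty$ and $K^3L^2/n\to\infty$, they can be chosen so that $\Delta_n\to1$.*

*Remark 3.* Take $K=L$ and $n^{1/5}\ll\log T\ll n^{1/3}$. The Bahadur representation holds, and the linear term satisfies the central limit theorem over rectangles of Chernozhukov et al. (2026). Yet $\Delta_n$ can tend to one, because the maximum may fluctuate on the small scale $K^{-1/2}$. Part (i) could also be deduced from their theorem and Theorem 1(i), so the new content is the converse.

## 4 Asymptotic Coverage of the Bootstrap Band

We recall the band of LLM. Let
$$\hat J(t_l)=(2h)^{-1}\mathbb P_n\big[1\{|Y(t_l)-X'\hat\beta(t_l)|\le h\}XX'\big],$$
interpolated linearly in $t$, and let $\hat\sigma^2=\tau(1-\tau)a'\hat J^{-1}\mathbb P_n[XX']\hat J^{-1}a$. Draw i.i.d. weights $\omega_i$ independently of the data. Define $\hat\beta^*$ and $\hat\mu^*$ by multiplying the $i$th check loss by $\omega_i$. Put
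$$M=\sup_t\frac{\sqrt n|\hat\mu(t)-\mu(t)|}{\hat\sigma(t)},\qquad M^*=\sup_t\frac{\sqrt n|\hat\mu^*(t)-\hat\mu(t)|}{\hat\sigma(t)}.$$
Let $C^*$ be the $(1-\alpha)$-quantile of $M^*$ given the data. The band $\hat\mu\pm C^*\hat\sigma/\sqrt n$ has coverage $P(M\le C^*)$. We assume the following.

- **(B)** The weights have a fixed, positive, bounded law with $E\omega=1$ and $E\omega^2=2$. The bandwidth satisfies $h\to0$ and $n^{1/4}h\to\infty$.

### 4.1 Exact Coverage

**Theorem 3 (Exact Coverage).** *Suppose (B) holds.*

(i) *If $K^3L^2=o(n)$, the coverage tends to $1-\alpha$ uniformly over $\mathcal P_n(K)$.*

(ii) *If $K^3L^2\ne o(n)$, there are reference laws in $\mathcal P_n(K)$ for which the coverage does not tend to $1-\alpha$. If $K\to\infty$ and $K^3L^2/n\to\infty$, they can be chosen so that it tends to one.*

*Remark 4.* The bootstrap remainder has two parts of equal variance, one created by the weights and one inherited from the sample. In the example that overcovers, the remainder therefore raises $M^*$ by about $\sqrt2$ times as much as it raises $M$.

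### 4.2 Conservative Coverage

Our main result shows that, with suitable weights, the error has a guaranteed direction over a larger range.

**Theorem 4 (Conservative Coverage).** *Suppose (B) holds.*

(i) *If $E(\omega-1)^3=1$ and $K^2L^2=o(n)$, then*
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal P_n(K)}P(M\le C^*)\ge1-\alpha .$$

(ii) *For any weights satisfying (B), if $K^2L^2\ne o(n)$, there are reference laws in $\mathcal P_n(K)$ for which the lower limit of the coverage is less than $1-\alpha$. If $K\to\infty$ and $K^2L^2/n\to\infty$, they can be chosen so that the coverage tends to zero.*

*Remark 5.* Part (i) applies to the two-point weights of Mammen (1993), which equal $(3\mp\sqrt5)/2$ with probabilities $(5\pm\sqrt5)/10$.

*Remark 6.* The proof of part (i) cannot pass through $G$, in view of Theorem 2. We compare $M$ with a nonlinear functional of the empirical process that includes the remainder. We then show that a near-maximizer of its bootstrap version depends only weakly on the original sample. The inherited remainder therefore cannot appreciably lower $M^*$. What remains is that the bootstrap evaluates its remainder at a point displaced by $V_l$. This costs $n^{-1/4}L^{1/2}$, which is $o(K^{-1/2})$ exactly when $K^2L^2=o(n)$.

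## 5 Discussion

Grid density and crossing frequency jointly determine three thresholds for the procedure of LLM. Under their assumption (A6) the three coincide at $\log T\asymp n^{1/2}$, where the band can already undercover (Lemma 7). They separate as soon as the crossing bound diverges.

The lower bounds concern uniform validity and use laws that change with $n$. They do not exclude other estimators or deliberately widened bands. We have treated bounded weights only, and we do not know whether Theorem 4(i) needs the third-moment condition.

---

# Supplement

Section S.1 constructs the examples and Section S.2 states the lemmas. The theorems are proved in Section S.3 and the lemmas in Section S.4. All stochastic orders hold along an arbitrary sequence $P_n\in\mathcal P_n(K)$, which gives the uniformity.

Write $P^*$ for probability given the data. Put $e_i=\omega_i-1$, $\mathbb G_n^*f=n^{-1/2}\sum_ie_i\{f(O_i)-Pf\}$ and $\hat u_l^*=\sqrt n\{\hat\beta^*(t_l)-\beta(t_l)\}$. For $u\in\mathbb R^d$, define
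$$\psi_{l,u}=-J(t_l)^{-1}X\big(1\{\eta(t_l)\le X'u/\sqrt n\}-\tau\big),\qquad R_l(u)=\mathbb G_n(\psi_{l,u}-\psi_{l,0}).$$
Then $V_l=\mathbb G_n\psi_{l,0}$. Define $V_l^*$ and $R_l^*$ in the same way with $\mathbb G_n^*$. Finally, let
$$\lambda=n^{-1/4}L^{1/2}.$$

## S.1 Construction of the Examples

Let $r\in\{1,2,3\}$, suppose $K\to\infty$, and fix $0<\Lambda<10^{-8}\liminf K^rL^2/n$. Set
$$K_0=\min\{K/200,\ (\Lambda n/10^4)^{1/(r+2)}\},\qquad L_0=(\Lambda n/K_0^r)^{1/2}.$$
Then $K_0\to\infty$, and for large $n$,
$$K_0^rL_0^2=\Lambda n,\qquad \max(100K_0,\log n)\le L_0\le L/2.$$
Let $m=\lfloor e^{K_0}\rfloor$ and $p=\lfloor e^{L_0}\rfloor$, so that $mp\le T$. Define $x$ by $2m\{1-\Phi(x)\}=1$, so that $x\sim\sqrt{2K_0}$. We use two windows:

- **Window A:** $I=[0,20x]$.
- **Window B:** $I=[x-w,x+w]$, for a fixed $w\in(0,1)$.

Let $U$ be the absolute value of a draw from $f_0$, so that its density is one on $[0,1/2]$. Let $\epsilon_0,\dots,\epsilon_m$ be independent fair signs, independent of $U$. If $\sqrt nU\in I$, redraw $U_1,\dots,U_p$ independently and uniformly from $I/\sqrt n$. Otherwise set every $U_j=U$. For $1\le g\le m$ and $1\le j\le p$, put
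$$Y_{gj}=\begin{cases}\epsilon_gU,&\sqrt nU>20x,\\ \epsilon_0U_j,&\sqrt nU\le20x.\end{cases}$$

Place these variables on the grid in lexicographic order, repeat the last one to fill the grid, and extend to a step function. Every $Y_{gj}$ has density $f_0$, and signs change only when $g$ does. This gives a reference law satisfying (A6′) with $K_0\le K$, which we call a *window law*. Chernozhukov et al. (2026) also use rare perturbations of nearly identical coordinates, in their lower bounds for sums.

Under a window law, $V_l$ depends only on $g$. For $|u|\le20x$, $R_l(u)$ depends only on $j$. We accordingly write $V_g$, $V_g^*$, $R_j$ and $R_j^*$. For $I=[w_1,w_2]$, define
$$\gamma(u)=\frac{(|u|-w_1)_+(w_2-|u|)_+}{w_2-w_1}.$$
In statements about window laws, $\lambda$ means $n^{-1/4}L_0^{1/2}$, which tends to zero.

## S.2 Statement of Lemmas

**Lemma 1.** *For every sample size, $E\max_l\|V_l\|\le C\sqrt K$. For any centered vectors $Z_i=Z(O_i)$,*
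$$E\Big\|\sum_ie_iZ_i\Big\|_\infty\le C\,E\Big\|\sum_iZ_i\Big\|_\infty .$$

**Lemma 2.** *Suppose $KL^2=O(n)$.*

(a) *With high probability, for all $l,u,v$,*
$$\|R_l(u)-R_l(v)\|+\|R^*_l(u)-R^*_l(v)\|\le C(\lambda\|u-v\|^{1/2}+\lambda^2).\tag{S.1}$$

(b) *Uniformly in $l$, with errors $O_p(\lambda^{3/2}K^{1/8})$,*
$$\hat u_l\approx V_l+R_l(V_l),\qquad \hat u_l^*\approx V_l+V_l^*+(R_l+R_l^*)(V_l+V_l^*).\tag{S.2}$$

(c) *If $KL=O(\sqrt n)$, there are deterministic vectors $a_l=a/\sigma(t_l)+o(1)$, uniformly in $l$, such that*
$$M=\max_l|a_l'\hat u_l|+o_p(K^{-1/2}),\qquad M^*=\max_l|a_l'(\hat u_l^*-\hat u_l)|+o_p(K^{-1/2}).$$

*For window laws, the lemma holds with $(K_0,L_0)$ in place of $(K,L)$ and with $|a_l|=1$.*

The error in (S.2) is $O_p(\lambda)$, and it is $o_p(\lambda)$ when $KL^2=o(n)$.

The next two lemmas share the following setting.

**Condition (S).** Assume $KL=o(\sqrt n)$. The vectors $Z_i=Z(O_i)\in\mathbb R^N$ are centered, with $\|Z_i\|_\infty\le C$. The sum $S=n^{-1/2}\sum_iZ_i$ satisfies $E\|S\|_\infty\le C\sqrt K$. There are at most $e^{CL}$ smooth functions $\phi_\iota:\mathbb R^N\to\mathbb R$, and for all $\iota$ and $z$,
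$$|D^k\phi_\iota(z)[y_1,\dots,y_k]|\le C\prod_j\|y_j\|_\infty\quad(1\le k\le4),\qquad E\big(D\phi_\iota(z)[Z_1]\big)^2\ge c.$$

Put $S^*=n^{-1/2}\sum_ie_iZ_i$ and $\Psi=\max_\iota\phi_\iota$. Choose $\kappa$ with
$$\sqrt K\ll\kappa\le L,\qquad \kappa^2L=o(\sqrt n),$$
so that $\kappa\lambda\to0$. If $K^3L^2=o(n)$, require also that $\kappa^3L=o(\sqrt n)$. With $b=\kappa L$, define
$$F=b^{-1}\log\sum_\iota e^{b\phi_\iota},\qquad \pi_\iota=e^{b(\phi_\iota-F)}.$$
Then $\pi$ is a probability vector and $0\le F-\Psi\le C/\kappa$.

**Lemma 3.** *Assume (S).*

(a) *If $\delta_n=o(K^{-1/2})$, then $\sup_xP(|\Psi(S)-x|\le\delta_n)\to0$.*

(b) *If $Ee_1^3=1$ or $K^3L^2=o(n)$, then for every deterministic sequence $x_n$,*
$$P^*(\Psi(S^*)\le x_n)-P(\Psi(S)\le x_n)=o_p(1).$$

(c) *Suppose $K^3L^2=o(n)$ and the bound on $E\|S\|_\infty$ holds for every sample size. Let $S^G$ be centered Gaussian with the covariance of $S$. Then the Kolmogorov distance between $\Psi(S)$ and $\Psi(S^G)$ tends to zero.*

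**Lemma 4.** *Assume (S). Given the data and the weights, draw $\hat\iota$ from $\pi(S^*)$. If $Pf_\iota=0$, $|f_\iota|\le C$ and $P|f_\iota|\le v^2$ for every $\iota$, then*
$$E|\mathbb G_nf_{\hat\iota}|\le C\big\{v+n^{-1/2}\min(b\sqrt K,\ b^2v^2)\big\}.$$

**Lemma 5.** *Under a window law, let $\mathcal F$ be generated by all variables, including the weights, except the redraws. The following hold for arguments in $[-20x,20x]$.*

(a) *If $u$ is $\mathcal F$-measurable and $\gamma(u)\ge c$ with high probability, then for either sign,*
$$\max_j\pm R_j(u)\ge(2-o_p(1))\lambda\sqrt{\gamma(u)},\qquad \max_j\pm(R_j+R_j^*)(u)\ge(2\sqrt2-o_p(1))\lambda\sqrt{\gamma(u)}.$$

(b) $\max_{g,j}|R_j(V_g)|\le2.02\,\lambda\max_g\sqrt{\gamma(V_g)}+o_p(\lambda)$.

(c) *Uniformly in $j$ and $u$, with $C$ independent of the window and of $\Lambda$,*
$$|R_j(u)|+|R_j^*(u)|\le C\lambda\sqrt{w_2-w_1}\,1\{|u|\in I\}+o_p(\lambda).$$

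**Lemma 6.** *Under a window law, $\max_g|V_g|=(1+o_p(1))x$. If $r\ge2$, the following also hold.*

(a) $P(\max_g|V_g|\le x+y/x)\to\exp(-e^{-y})$ *for every $y$.*

(b) *For fixed $y$, $\theta\ge0$ and $v>0$, in probability,*
$$P^*\Big(\max_g\Big[|V_g^*|+\frac\theta x1\{|V_g|\le v\}\Big]\le x+\frac yx\Big)\to\exp\Big(-e^{-y}\big[1+(e^\theta-1)(2\Phi(v)-1)\big]\Big).$$

(c) *With high probability, every $g$ with $|V_g^*|\ge x-1$ has $|V_g|\le x^{2/3}$.*

**Lemma 7.** *Suppose $L\ge c\sqrt n$. There are reference laws with continuous paths and no sign changes for which $\max_l|\hat u_l-V_l|\ne o_p(1)$ and $\liminf\Delta_n>0$. Under (B), they also satisfy $\limsup P(M\le C^*)<1-\alpha$.*

## S.3 Proofs of Theorems

For part (ii) of each theorem, pass to a subsequence on which the relevant ratio $K^rL^2/n$ is bounded below and $K$ is either bounded or divergent. If $K$ is bounded, then $L\ge c\sqrt n$ and Lemma 7 applies. We may therefore assume $K\to\infty$ and use window laws. If the ratio diverges, every $\Lambda>0$ is available, and the extreme limits follow from the bounds below by a diagonal argument. Write $y_\alpha=-\log\{-\log(1-\alpha)\}$.

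**Proof of Theorem 1.** By Lemma 1, (S.1) and (S.2),
$$\max_l\|\hat u_l-V_l\|+\max_l\|\hat u_l^*-V_l-V_l^*\|=O_p(\lambda K^{1/4}).\tag{S.3}$$
This proves (i).

For (ii), use window A with $r=1$, and put
$$D=2\lambda\sqrt{\gamma(x)}=2\lambda\sqrt{0.95x}.$$
This tends to a positive constant. Apply Lemma 5(a) at the $V_g$ of largest absolute value. Lemma 6 and (S.2) then give $\max_l|\hat u_l-V_l|\ge D-o_p(1)$. ∎

**Proof of Theorem 2.** If $K^3L^2=o(n)$, the error in (S.3) is $o_p(K^{-1/2})$. Apply Lemma 3(a) and (c) with $Z=(\psi_{l,0})_l$ and the linear functions $\pm a'z_l/\sigma(t_l)$. This proves (i).

For (ii), use window A with $r=3$. Now $xD\to\theta$, where $\theta$ is a positive absolute multiple of $\Lambda^{1/4}$. By (S.2) and Lemmas 5 and 6,
$$\theta-o_p(1)\le x\Big(\max_l|\hat u_l|-\max_g|V_g|\Big)\le1.01\theta+o_p(1).\tag{S.4}$$

The distinct coordinates of $G$ can be written as $\sqrt{1-\varrho}\,\xi_g+\sqrt\varrho\,\xi_0$, with independent standard normal $\xi_g$ and $\varrho=20x/\sqrt n=o(x^{-2})$. Hence $x(\|G\|_\infty-x)$ has the Gumbel limit in Lemma 6(a). It follows that
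$$\liminf\Delta_n\ge\sup_y\{\exp(-e^{-y})-\exp(-e^{\theta-y})\}.$$
The right side is positive and tends to one as $\theta\to\infty$. ∎

**Proof of Theorem 3.** For (i), use the linear functions $\pm a_l'z_l$. Lemma 2(c) and (S.3) give
$$M=\Psi(S)+o_p(K^{-1/2}),\qquad M^*\ge\Psi(S^*)-o_p(K^{-1/2}),\tag{S.5}$$
together with the matching upper bound on $M^*$.

Fix a small $\delta>0$, and let $x_n$ be the $(1-\alpha-\delta)$-quantile of $\Psi(S)$. By (S.5) and Lemma 3(a) and (b),
$$P^*(M^*\le x_n)\le1-\alpha-\delta+o_p(1).$$
Thus $C^*>x_n$ with high probability, and the coverage is at least $1-\alpha-\delta-o(1)$. The upper bound on $M^*$ gives the reverse inequality in the same way.

For (ii), keep the law used in (S.4), and let $g$ maximize $|V_g^*|$. By Lemma 6, $|V_g|\le x^{2/3}$ with high probability and $|V_g+V_g^*|=(1+o_p(1))x$. By (S.1), $\max_j|R_j(V_g)|=O_p(\lambda x^{1/3})=o_p(D)$. Applying Lemma 5(a) at $V_g+V_g^*$, and then Lemma 2, gives
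$$x\Big(M^*-\max_g|V_g^*|\Big)\ge\sqrt2\theta-o_p(1).$$
Lemma 6(b) now yields $x(C^*-x)\ge y_\alpha+\sqrt2\theta-o_p(1)$. Since $\sqrt2-1.01>0.4$, (S.4) and Lemma 6(a) give
$$\liminf P(M\le C^*)\ge(1-\alpha)^{\exp(-0.4\theta)}.$$
This exceeds $1-\alpha$ and tends to one as $\theta\to\infty$. ∎

**Proof of Theorem 4(i).** It suffices to prove (S.5) for some $\Psi$ satisfying (S), because the lower bound on coverage in the preceding proof then applies.

*Step 1: the functional.* Let $\mathcal U=\{u\in\mathbb Z^d:\|u\|\le\kappa\}$ and $Z=(\psi_{l,u}-P\psi_{l,u})_{l\le T,\,u\in\mathcal U}$. Then $S_{l,u}=V_l+R_l(u)$. For $\iota=(l,u,\epsilon)$ with $\epsilon=\pm1$, define
$$\phi_\iota(z)=\epsilon\,a_l'z_{l,u}-\lambda\sqrt{1+\|u-z_{l,0}\|^2}.$$

The derivative bounds in (S) are immediate. Also $D\phi_\iota(z)[Z]=\epsilon a_l'Z_{l,u}+O(\lambda)$, whose second moment tends to one uniformly. The coordinates of $\psi_{l,u}-\psi_{l,0}$ are bounded and have second moment at most $C\kappa/\sqrt n$. Lemma 1 and Bernstein's inequality therefore give
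$$E\|S\|_\infty\le C(\sqrt K+\lambda\sqrt\kappa+\lambda^2)\le C\sqrt K.$$
Thus (S) holds.

*Step 2: the sample statistic.* By (S.1), replacing $R_l(u)$ with $R_l(V_l)$ costs at most $C\lambda(\|u-V_l\|^{1/2}+1)$. The penalty in $\phi_\iota$ absorbs this cost up to $C\lambda$, because $C\sqrt y-y$ is bounded above. Conversely, with high probability a lattice point nearest to $V_l$ belongs to $\mathcal U$ for every $l$. Hence
$$\Psi(S)=\max_l|a_l'\{V_l+R_l(V_l)\}|+O_p(\lambda).$$
Since $\lambda=o(K^{-1/2})$, Lemma 2 gives the first half of (S.5).

*Step 3: the bootstrap statistic.* Draw $\hat\iota=(l,u,\epsilon)$ from $\pi(S^*)$. The variable $F(S^*)-\phi_{\hat\iota}(S^*)$ is nonnegative. Its conditional mean is the entropy of $\pi(S^*)$ divided by $b$, which is at most $C/\kappa$. Therefore
$$\phi_{\hat\iota}(S^*)\ge\Psi(S^*)-O_p(1/\kappa).$$

Apply Lemma 4 first to the coordinates of $\psi_{l,0}$, with $v=C$. Then apply it to the centered coordinates of $\psi_{l,u}-\psi_{l,0}$, with $v^2=C\kappa/\sqrt n$. At the random index we obtain
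$$E\|V_l\|\le C(1+\kappa^2\lambda^2)\le C,\qquad E\|R_l(u)\|\le C(\kappa^{1/2}n^{-1/4}+\kappa^3\lambda^4)\le C\lambda.$$

Put $y=\|u-V_l^*\|$. By these bounds and (S.1), $R_l(V_l)=O_p(\lambda)$ and
$$\|(R_l+R_l^*)(V_l+V_l^*)-R_l^*(u)\|\le C\lambda\sqrt y+O_p(\lambda).$$
Substitution in (S.2) gives
$$\epsilon a_l'(\hat u_l^*-\hat u_l)\ge\phi_{\hat\iota}(S^*)+\lambda(y-C\sqrt y)-O_p(\lambda)\ge\Psi(S^*)-O_p(1/\kappa).$$
Lemma 2(c) completes the proof of (S.5). ∎

**Proof of Theorem 4(ii).** Use window B with $r=2$, and put
$$\theta=\lim x\lambda\sqrt{2w}=2\sqrt w\,\Lambda^{1/4}.$$
At the $g$ maximizing $|V_g|$, we have $\gamma(V_g)=w/2+o_p(1)$. Lemmas 2 and 5(a) give
$$M\ge\max_g|V_g|+\theta/x-o_p(1/x).\tag{S.6}$$
By Lemmas 2 and 5(c), there is a constant $C_1$, independent of $w$ and $\Lambda$, such that
$$M^*\le\max_g\Big[|V_g^*|+\frac{C_1\theta}x\,1\{|V_g|\in I\text{ or }|V_g+V_g^*|\in I\}\Big]+o_p(1/x).$$

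Any index attaining this maximum has $|V_g^*|=x+O_p(1/x)$. By Lemma 6(c), it also has $|V_g|\le x^{2/3}$ with high probability. Its indicator can then be nonzero only if $|V_g|\le2w$. Since $2\Phi(2w)-1\le2w$, Lemma 6(b) gives
$$x(C^*-x)\le y_\alpha+\log B+o_p(1),\qquad B=1+2w(e^{C_1\theta}-1).$$
Together with (S.6) and Lemma 6(a), this yields
$$\limsup P(M\le C^*)\le(1-\alpha)^{e^\theta/B}.$$

For fixed $\Lambda$ and $w\to0$, we have $B-1=O(w\theta)$. Thus $B<e^\theta$ for small $w$, which proves undercoverage. If every $\Lambda$ is available, take $\theta$ large, $w=e^{-C_1\theta}$ and $\Lambda=\theta^4/(16w^2)$. Then $B\le3$, and the bound tends to zero as $\theta\to\infty$. ∎

## S.4 Proofs of Lemmas

**Proof of Lemma 1.** Let $p_l$ be the $l$th summand in (A6′). For $0<\delta\le1$, group the indices $l$ by the integer part of $(t_l+\sum_{j<l}p_j)/\delta^2$. This gives at most $3e^K/\delta^2$ blocks of consecutive indices. Each block has length at most $\delta^2$ and contains a sign change with probability at most $\delta^2$.

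By (A1)–(A5), $J^{-1}$ is bounded and Lipschitz. Within a block, the functions $\psi_{l,0}$ therefore differ by at most $C\delta^2+C1\{\text{the block contains a sign change}\}$. So each coordinate class is covered by $3e^K/\delta^2$ brackets of $L_2$ size $C\delta$. The expected supremum of an empirical process is at most a constant times its bracketing integral (van der Vaart, 1998, Corollary 19.35), which here is $O(\sqrt K)$.

For the second claim, condition on the weights. The expected norm is convex in $(e_i)\in[-C,C]^n$, so it is largest at a vertex. At a vertex, split the sum according to the sign of $e_i$ and apply Jensen's inequality to each part. ∎

**Proof of Lemma 2.** We use the VC maximal inequality and Talagrand's inequality, both stated in the proof of Lemma 4 of LLM. They imply the following. For a uniformly bounded VC-type class with $Pf^2\le Cv^2$, where $v^2\ge1/n$, and for $L\ge\log n$,
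$$\sup_f|\mathbb G_nf|\le C(v\sqrt L+L/\sqrt n)\quad\text{with probability at least }1-e^{-3L}.\tag{S.7}$$
The same bound holds for $\mathbb G_n^*$. To see this, apply (S.7) to the functions $ef$, and bound the centering term by Hoeffding's inequality and $|Pf|\le Cv$.

(a) For fixed $l$, apply (S.7) to the coordinates of $\psi_{l,u}-\psi_{l,u'}$ with $\|u-u'\|\le\sqrt n\,v^2$. Take a union bound over $l$ and over dyadic $v^2\in[1/n,1]$, using the whole class when $v=1$. This proves (S.1). The same inequality gives $\sup_{l,u}(\|\mathbb G_n\psi_{l,u}\|+\|\mathbb G_n^*\psi_{l,u}\|)\le C\sqrt L$ with high probability.

(b) Let $\bar\omega$ be the mean weight, and put
$$\Gamma_l(u)=n^{-1/2}\sum_i\omega_i\psi_{l,u}(O_i)=(\mathbb G_n+\mathbb G_n^*)\psi_{l,u}+\bar\omega\sqrt nP\psi_{l,u}.$$
By (A2), $\sqrt nP\psi_{l,u}=-u+O(\|u\|^2/\sqrt n)$. The vector $-J(t_l)\Gamma_l(u)$ is a subgradient of the convex weighted loss. For a large constant $C'$, it has positive inner product with $u$ on the sphere $\|u\|=C'\sqrt L$. Hence $\max_l\|\hat u_l^*\|\le C'\sqrt L$ with high probability.

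Almost surely, at most $d$ fitted residuals vanish at a location. The optimality condition therefore gives $\|\Gamma_l(\hat u_l^*)\|\le C/\sqrt n$. It follows that, uniformly in $l$,
$$\hat u_l^*=V_l+V_l^*+(R_l+R_l^*)(\hat u_l^*)+O_p(\lambda^2).$$
Now apply (S.1) three times, recalling that $\lambda=O(1)$. With Lemma 1 it first gives $\max_l\|\hat u_l^*\|=O_p(\sqrt K)$. It then gives $\max_l\|\hat u_l^*-V_l-V_l^*\|=O_p(\lambda K^{1/4})$, and finally (S.2). Setting $\omega_i=1$ gives the statement for $\hat u_l$.

(c) Let $J_h(t)=(2h)^{-1}E[1\{|\eta(t)|\le h\}XX']$. This matrix equals $J(t)+O(h)$ and is Lipschitz in $t$, uniformly in $h$. Define $\sigma_h$ by replacing $J$ with $J_h$ in $\sigma$, and put $a_l=a/\sigma_h(t_l)$.

Apply (S.7) with $v^2=h$ to the functions defining $\hat J$. By (A2), centering these functions at $\hat\beta$ rather than $\beta$ changes the population matrix by $O_p(\sqrt{K/n})$. Hence
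$$\sup_t|\hat\sigma(t)/\sigma_h(t)-1|=O_p\big(\sqrt{L/(nh)}\big).$$
This is $o_p(1/K)$, because $K\le L$ and $KL=O(\sqrt n)$ imply $K^2L=O(n^{3/4})$. The numerators of $M$ and $M^*$ are $O_p(\sqrt K)$, and the interpolation errors are $O_p(\sqrt n/T)$. This proves (c).

The union bounds above involve only distinct columns of the data. A window law has at most $e^{1.01L_0}$ of them, and it has $\sigma_h=1$ for small $h$. This gives the last assertion. ∎

**Proof of Lemma 3.** We use Lindeberg replacement with a smooth maximum (Chatterjee, 2006; Chernozhukov et al., 2013), and third-moment matching as in Deng and Zhang (2020). Step 2 is a leave-one-out version of the integration by parts identity for Gibbs measures (Talagrand, 2011). The Gaussian prototype of part (a) is due to Chernozhukov et al. (2015).

*Step 1: derivatives.* Let $\|y\|_\infty\le C$, and let primes denote differentiation along the line $z+sy$. Write $\langle\cdot\rangle$ for averaging under $\pi$, and define
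$$q(z,y)=1+b\operatorname{Var}_{\pi(z)}\big(D\phi_\iota(z)[y]\big)\le Cb.$$

The quantity $bF^{(k)}$ is a sum over partitions of $\{1,\dots,k\}$. A partition with block sizes $k_1,\dots,k_j$ contributes $b^j$ times the joint $\pi$-cumulant of $\phi^{(k_1)},\dots,\phi^{(k_j)}$. All these cumulants are bounded. When $j=k\ge2$, the cumulant is at most $C\operatorname{Var}_\pi(\phi')$ in absolute value. Thus
$$|F'|\le C,\qquad F''\ge q-C,\qquad |F^{(k)}|\le Cb^{k-2}q\quad(k=2,3,4).\tag{S.8}$$

If $\|z-\tilde z\|_\infty\le C/\sqrt n$, then
$$\pi_\iota(z)\asymp\pi_\iota(\tilde z),\qquad q(z,y)\asymp q(\tilde z,y).\tag{S.9}$$
The first relation holds because $b=o(\sqrt n)$. For the second, write the variance as a minimum over centering constants, and note that each $D\phi_\iota[y]$ changes by $O(n^{-1/2})$.

*Step 2: the mean of $q$.* Let $W=n^{-1/2}\sum_iA_i$, where the $A_i$ are independent, centered and bounded, and each has the covariance of $Z_1$. Suppose $E\|W\|_\infty\le C\sqrt K$. Let $W^{(i)}$ omit the $i$th summand. Since $q-1$ is a quadratic form in $y$, the function $\bar q(z)=Eq(z,A_i)$ equals $Eq(z,Z_1)$ for every $i$. By (S.8) and (S.9),
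$$C\sqrt K\ge E\,DF(W)[W]=\frac1{\sqrt n}\sum_iE\{DF(W)-DF(W^{(i)})\}[A_i]\ge\frac cn\sum_iE\bar q(W^{(i)})-C.$$
The terms of the last sum are comparable by (S.9). Hence
$$E\bar q(W^{(i)})\le C\sqrt K\quad\text{for every }i.\tag{S.10}$$
By Lemma 1 and Jensen's inequality, this applies to $S$, to $S^*$, and to all the hybrid sums used below.

*Step 3: proof of (a).* Fix a smooth nondecreasing function $H_0$ that equals zero on $(-\infty,-3]$, equals one on $[3,\infty)$, and has $H_0'\ge c$ on $[-2,2]$. Let $H(v)=H_0(\kappa(v-x))$. Along the line $S^{(1)}+sZ_1$, put $\chi(s)=H(F)F'$. Then $E\chi(0)=0$, so
$$\sqrt n\,E\{\chi(n^{-1/2})-\chi(0)\}=E\big[H(F(S))\,DF(S)[S]\big]\le C\sqrt K.$$
Since $F'^2=\langle\phi'^2\rangle-(q-1)/b$ and $F''\ge-C$, we have
$$\chi'\ge H'(F)\langle\phi'^2\rangle-Cq.$$

The first term changes by $O(\kappa b/\sqrt n)=o(1)$ over $0\le s\le n^{-1/2}$. At $s=0$, its expectation over $Z_1$ is at least $cH'(F(S^{(1)}))$ by (S). With (S.10), this gives $EH'(F(S^{(1)}))\le C\sqrt K$. Consequently
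$$\sup_xP(|F(S)-x|\le1/\kappa)\le C\sqrt K/\kappa.$$
Covering a longer interval by such intervals bounds the probability in (a) by $C\sqrt K(\delta_n+1/\kappa)$, which tends to zero.

*Step 4: proof of (b).* Following a device of Hoeffding (1952), take a second independent set of multipliers $\tilde e_i$ and an independent sample $\tilde Z_i$. In the function $H(F(z))H(F(\tilde z))$, replace the summands $(e_iZ_i,\tilde e_iZ_i)$ by $(Z_i,\tilde Z_i)$, one at a time. Their moments agree through order two, and through order three when $Ee_1^3=1$.

For $k=3,4$, the chain rule and (S.8) bound the $k$th directional derivative of this function by
$$C\kappa b^{k-2}(\kappa+q+\tilde q),$$
where $\tilde q$ refers to the second argument. Indeed, terms containing only first derivatives of $F$ are $O(\kappa^k)$. In every other term, keep one factor $q$ or $\tilde q$, bound the others by $Cb$, and use $\kappa\le b$.

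By Taylor's formula, (S.9) and (S.10), the total replacement error is at most
$$C\kappa^3L/\sqrt n\quad\text{with two matching moments},\qquad C\kappa^4L^2/n\quad\text{with three}.$$
Under either hypothesis of (b), the applicable bound tends to zero. The same argument applies to the single factor $H(F)$. Comparing first and second moments shows that $E^*H(F(S^*))-EH(F(S))\to0$ in $L_2$.

Finally, $1\{\Psi>x_n\}$ lies between the two functions $H(F)$ with $x=x_n\pm C/\kappa$. Part (a) completes the proof of (b).

*Step 5: proof of (c).* Keep $F$ and $H$ fixed. At sample size $2^jn$, replace $Z_i$ by $(Z_i+\tilde Z_i)/\sqrt2$. This doubles the sample size and changes $EH(F)$ by at most $C\kappa^3L/\sqrt{2^jn}$. Sum over $j\ge0$ and use the central limit theorem in $\mathbb R^N$ to get
$$|EH(F(S))-EH(F(S^G))|\le C\kappa^3L/\sqrt n\to0.$$
The smoothing is removed as in Step 4. ∎

**Proof of Lemma 4.** Put $W_\iota=\mathbb G_nf_\iota$ and $\chi(y)=\max\{-1,\min(1,y/v)\}$. Since $|y|\le v+y\chi(y)$, exchangeability gives
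$$E|W_{\hat\iota}|\le v+\sqrt n\,E\sum_\iota\pi_\iota(S^*)f_\iota(O_1)\chi(W_\iota).$$
Remove the first observation from the argument of $\chi$. By (S.9), this changes the right side by at most
$$Cv^{-1}E\sum_\iota\pi_\iota(S^{*(1)})f_\iota(O_1)^2\le Cv.$$

Next expand $\pi_\iota(S^{*(1)}+sZ_1)$ about $s=0$, and evaluate it at $s=e_1/\sqrt n$. The constant term contributes zero because $Pf_\iota=0$. The linear term contributes zero because $Ee_1=0$. For the remainder,
$$\pi_\iota''=\pi_\iota\{b^2(\phi_\iota'-F')^2+b(\phi_\iota''-F'')\}.$$
Thus $\sum_\iota|\pi_\iota''|\le Cbq$ and $|\pi_\iota''|\le Cb^2\pi_\iota$. Use the integral form of the remainder and (S.9). The first bound and (S.10) give a contribution of at most $Cb\sqrt{K/n}$. The second bound gives at most $Cb^2v^2/\sqrt n$. ∎

**Proof of Lemma 5.** Define $R_0$ and $R_0^*$ using $U$ in place of $U_j$. On $[-20x,20x]$ they are indexed by a VC class whose envelope has second moment $O(x/\sqrt n)$. The maximal inequality in Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds both suprema by $O_p(x^{1/2}n^{-1/4})=o_p(\lambda)$.

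Outside the windows $\pm I$ and at their endpoints, $R_j=R_0$ and $R_j^*=R_0^*$. Together with (S.1), this proves (c).

Inside a window, $E[R_j(u)|\mathcal F]$ linearly interpolates the endpoint values of $R_0$, and likewise for $R_j^*$. These conditional means are therefore uniformly $o_p(\lambda)$. Given $\mathcal F$, the centered variables $R_j(u)$ are i.i.d. in $j$. Each is a sum of independent terms bounded by $C/\sqrt n$, with total variance
$$\frac{4N_u}n\,\vartheta(1-\vartheta),\qquad \vartheta=\frac{|u|-w_1}{w_2-w_1}.$$
Here $N_u$ counts the subjects with $\sqrt nU\in I$ and $\epsilon_0=\operatorname{sgn}u$. Since $N_u=(1+o_p(1))\sqrt n(w_2-w_1)/2$, the variance is $(2+o_p(1))\gamma(u)/\sqrt n$. For $R_j+R_j^*$, the count is replaced by the corresponding sum of $\omega_i^2$, which asymptotically doubles the variance.

Part (b) follows from Bernstein's inequality and a union bound over $mp\le e^{1.01L_0}$ pairs.

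For (a), we use Kolmogorov's lower exponential bound (Stout, 1974, Theorem 5.2.2). Fix $\delta>0$, and consider a sum of independent centered terms, each bounded by $\varsigma$, with total variance one. If $y$ is large enough and $\varsigma y$ is small enough, depending only on $\delta$, the sum exceeds $y$ with probability at least $\exp\{-(1+\delta)y^2/2\}$.

Take $y^2=2(1-\delta)L_0$, so that $\varsigma y=O_p(\lambda/\sqrt{\gamma(u)})=o_p(1)$. With high probability, one of the $p$ independent standardized sums then exceeds $y$. Since $\delta$ is arbitrary, (a) follows. ∎

**Proof of Lemma 6.** Introduce a second set of multipliers, giving $\tilde V_g^*$. Subjects with $\sqrt nU_i\le20x$ contribute the same vector to $(V_g,V_g^*,\tilde V_g^*)$ for every $g$. This vector is $O_p(x^{1/2}n^{-1/4})$.

Condition on the $U_i$ and on both sets of multipliers. The remaining parts are then i.i.d. in $g$, and equal $\sum_ic_i\epsilon_{ig}$, where
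$$c_i=n^{-1/2}(1,e_i,\tilde e_i)'\,1\{\sqrt nU_i>20x\},\qquad \sum_ic_ic_i'=I_3+O_p(x/\sqrt n).$$
Hoeffding's inequality and Kolmogorov's lower bound give $\max_g|V_g|=(1+o_p(1))x$.

Now let $r\ge2$, so that $x=O(n^{1/8})$ and $x^3/\sqrt n\to0$. The common contribution is $o_p(1/x)$ and does not affect the claims, so we omit it. The conditional limits below hold in probability. Chernoff's bound and $m\le Cxe^{x^2/2}$ give
$$mP(|V_1^*|\ge x-2,\ |V_1|\ge x^{2/3}/2)\le Cx\exp(2x-x^{4/3}/8)\to0.\tag{S.11}$$
This proves (c). The same bound holds with $\tilde V_1^*$ in place of $V_1$.

Next tilt the law of the signs by $e^{xV_1^*}$. The logarithm of the normalizing constant is
$$\sum_i\log\cosh(xc_{i2})=x^2/2+o_p(1).$$
Under the tilted law the signs remain independent, with means $\tanh(xc_{i2})$. Thus $(V_1,V_1^*)$ has mean $(0,x)+o_p(1/x)$ and covariance $I_2+o_p(1)$. By the bivariate Berry–Esseen theorem (Bentkus, 2005), its normal approximation on rectangles has error $O(n^{-1/2})=o(1/x)$.

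Let $A$ be a fixed symmetric interval or its complement, and write $\Phi(A)$ for its standard normal probability. The tilted probability of $\{y<x(V_1^*-x)\le s,\ V_1\in A\}$ is then
$$\frac{(s-y)\Phi(A)+o_p(1)}{x\sqrt{2\pi}}$$
for fixed $s>y$. With high probability it is at most $C(1+s-y)/x$ for all $s>y$. Integrating against $e^{-s}ds$ undoes the tilt. Since $1-\Phi(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$, symmetry gives
$$mP(|V_1^*|>x+y/x,\ V_1\in A)\to e^{-y}\Phi(A).$$

The same calculation for $V_1$ proves (a). Splitting according to whether $|V_1|\le v$, and using independence in $g$, shows that the event in (b) has the stated limiting probability unconditionally. By (S.11), the probability that it holds for both sets of multipliers tends to the square of that limit. Its probability given the data therefore converges in $L_2$. ∎

**Proof of Lemma 7.** Let $z=\Phi^{-1}(1-\alpha/2)$ and $I=[z-w,z+3w]$, where $w<\min(c/9,z/16)$ is a small positive constant. Linearly interpolate independent standard normal variables placed on the grid, and normalize to unit variance to obtain a continuous process $\xi(t)$. With $U$ and $\epsilon_0$ as in Section S.1, set
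$$Y(t)=\begin{cases}\epsilon_0\{z-w+4w\Phi(\xi(t))\}/\sqrt n,&\sqrt nU\in I,\\ \epsilon_0U,&\text{otherwise}.\end{cases}$$
This is a reference law with continuous paths and no sign changes. The variables $V_l=V$ and $V_l^*=V^*$ do not depend on $l$. Both are asymptotically standard normal, the latter conditionally on the data.

*Location of the estimators.* Let $Q(v)$ be the component of $I\cup(-I)$ containing $v$, or $\{v\}$ if there is none. The score $\sqrt n\,\mathbb P_n\psi_{l,u}$ is nonincreasing in $u$. Outside the interiors of the windows it does not depend on $l$, and it equals $V-u+o_p(1)$ locally uniformly. Hence all the $\hat u_l$ lie within $o_p(1)$ of $Q(V)$. In the same way, all the $\hat u_l^*$ lie within $o_p(1)$ of $Q(V+V^*)$.

The counts defining $\hat J$ lie between the counts of $\{U_i\le h\mp O_p(n^{-1/2})\}$. Thus $\hat\sigma\to1$ uniformly in probability.

*Lower bound on $M$.* There are $N=(4w+o_p(1))\sqrt n$ subjects in the window. At each location, independently, all of them fall in its top eighth with probability $8^{-N}$. Since $4w\log8<c$, this happens somewhere with high probability. At such a location the score is constant on the other seven eighths of each window. Therefore
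$$\max_l|\hat u_l|\ge z+2.5w-o_p(1)\quad\text{on }\{|V|>z-w\}.\tag{S.12}$$
Considering $z-w<|V|<z$ proves the claim about the Bahadur remainder. Since $\|G\|_\infty$ is the absolute value of a standard normal variable, evaluating both distribution functions at $z$ proves the claim about $\Delta_n$.

*Upper bound on $C^*$.* Suppose first that $z-w<|V|\le z+4w$. Write $Q(V)=[V-A,V+B]$, where $A+B\le4w$, and put $z'=z+2.25w$. Consider the event $-z'+B\le V^*\le z'-A$.

- If $|V^*|\ge z/2$ on this event, then $V+V^*$ lies outside the windows, and $M^*\le z'+o_p(1)$.
- If $|V^*|<z/2$, then $M^*\le z/2+8w+o_p(1)\le z'+o_p(1)$.

The conditional probability of the event is
$$\Phi(z'-A)+\Phi(z'-B)-1+o_p(1)\ge1-\alpha+\Phi'(z)w/2-Cw^2+o_p(1).$$
For small $w$, this gives $C^*\le z'+o_p(1)$, and the band fails by (S.12).

If instead $|V|>z+4w$, then $M=|V|+o_p(1)$ and $M^*\le|V^*|+4w+o_p(1)$. Hence $C^*\le z+4w+o_p(1)$, and the band again fails outside an event of vanishing probability. We conclude that
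$$\limsup P(M\le C^*)\le2\Phi(z-w)-1<1-\alpha.\qquad∎$$
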